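\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}

\title{Exact Equilibria for Competitive Spectrum Management with Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Selfish wireless systems that share a band often know only the channel gains at their own receivers. In the Bayesian interference game, each system uses this knowledge to choose between frequency division multiplexing (FDM) on a preassigned subband and full spread (FS). Mutual FS is always a Nash equilibrium (NE), but it is inefficient. For two users and high transmit power, Noam, Leshem and Messer constructed an $\epsilon$-NE in which FDM is used.

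We obtain such points with $\epsilon=0$, for independent and continuously distributed gains. For two users we give an explicit sufficient condition for existence that applies at every power. If the direct gains have a decreasing failure rate average, as in Rayleigh fading and Nakagami fading with $m\le1$, the condition is also necessary. The non pure-FS NE is then unique and is reached by best-response iteration from any nonzero FDM probability. For general fading, an exact non pure-FS NE exists at all large powers if the tail exponents of the two interference-to-signal ratios have product below $4$, and this constant is sharp. Finally, we give a sufficient condition for $K$ users on $K$ subbands. Under Rayleigh fading, a non pure-FS NE exists at high power for every choice of mean gains if and only if $K\le3$.
\end{abstract}

\section{Introduction}

Unlicensed bands are used by systems with different owners and no common controller. A rule for dividing such a band is useful only if no system gains by breaking it, that is, only if it is a Nash equilibrium (NE). In the flat Gaussian interference channel, full spread (FS) by all users is a NE, although frequency division multiplexing (FDM) may give everyone a much higher rate \cite{EPT}.

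Under fading, a user can measure the gains at its own receiver but can hardly track those of its opponent. This leads to a Bayesian game. Adlakha, Johari and Goldsmith \cite{AJG} considered two statistically identical users who either spread or pick one subband, and showed that FS is the only symmetric pure NE. Algorithms for related games with finitely many fading states appear in \cite{KMS}. Noam, Leshem and Messer found that preassigning the subbands creates a better NE when all four gains are identically distributed \cite{NLMsym}.

The closest work is their treatment of arbitrary distributions \cite{NLM}. Its main result, \cite[Theorem 4]{NLM}, takes a solution of a pair of infinite-power equations and turns it into an $\epsilon$-NE, where $\epsilon\to0$ as the power grows. A nonzero solution is shown to exist if the density of each interference-to-signal ratio (ISR) satisfies $f(z)z^2\log z\to\infty$ \cite[Theorem 5]{NLM}. The same authors later proved existence and uniqueness of their point under Rayleigh fading \cite{NLMray} and studied robustness to estimation errors \cite{NLMrob}. The infinite-power construction does not say whether an exact NE with FDM exists at a given power, or how many there are.

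We address these questions for independent, continuously distributed gains.
\begin{itemize}
\item Theorem \ref{main} replaces $\epsilon$ by zero and removes the high-power restriction. It gives an explicit sufficient condition, $\kappa_1\kappa_2>1$, for a non pure-FS NE. For direct links with a decreasing failure rate average, which include Rayleigh links, the condition is also necessary and this NE is unique.
\item Theorem \ref{high} gives exact NE points at all large powers under a strictly weaker tail condition than that of \cite{NLM}. The exponent in the new condition is optimal.
\item Proposition \ref{rate} shows that, for regular densities and outside one exceptional case, the error of the profile of \cite{NLM} is inversely proportional to the power. This corrects the rate printed there.
\item Theorem \ref{many} extends the sufficient condition to $K$ users. Under Rayleigh fading, enough power always sustains FDM among two or three users. Among four or more users with sufficiently weak cross links, no power does.
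\end{itemize}

Section \ref{model} defines the game and Section \ref{br} analyzes the best response. Section \ref{ne} contains the equilibrium results, and Section \ref{examples} applies them to standard fading models. Proofs are in the Appendix.

\section{Problem Formulation}\label{model}

\subsection{Notation and Definitions}
We use the model of \cite{NLM}. Until Section \ref{Kusers} there are two users, and $\{i,j\}=\{1,2\}$. Receiver $i$ has direct power gain $U_i=|H_{ii}|^2$ and cross power gain $V_i=|H_{ij}|^2$. Let $p>0$ be the transmit power divided by the noise power. The signal-to-noise ratio (SNR), interference-to-noise ratio (INR) and ISR are
\[
X_i=pU_i,\qquad Y_i=pV_i,\qquad Z_i=V_i/U_i .
\]
Realizations are written in lower case, and $F_W$ is the distribution function of $W$.

\begin{assumption}\label{cont}
The channel gains are independent and positive, and their distribution functions are continuous.
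\end{assumption}

This assumption is in force throughout.

\subsection{The Bayesian Interference Game (BIG)}
There are two equal subbands, one assigned to each player. Player $i$ observes $(X_i,Y_i)=(x,y)$ and knows all the distributions. It then puts all of its power on its own subband (FDM) or half on each subband (FS). Its payoff in bits is the following entry divided by $\ln4$:
\begin{equation}\label{table}
\begin{array}{c|cc}
 & j\text{ plays FDM} & j\text{ plays FS}\\ \hline
i\text{ plays FDM} & \ln(1+x) & \ln\big(1+\frac{2x}{2+y}\big)\\[1mm]
i\text{ plays FS} & \ln\big(1+\frac x2\big)+\ln\big(1+\frac{x}{2+2y}\big) & 2\ln\big(1+\frac{x}{2+y}\big)
\end{array}
\end{equation}
This is Table I of \cite{NLM}.\footnote{Formulas (9) and (11) of \cite{NLM} contain misprints relative to that table. We derive everything from the table, and read the best response and the threshold $q$ of \cite{NLM} accordingly.} A strategy is a measurable map from observations to actions.

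\begin{definition}
A profile is an $\epsilon$-NE if no player, at any observation in the support of its gains, can raise its conditional expected payoff by more than $\epsilon$ by changing its action. A NE, also called an exact NE, is a $0$-NE. It is \emph{non pure-FS} if FDM is played with positive probability. When counting NE points we identify profiles that agree almost surely.
\end{definition}

\section{Best Response and Its Approximations}\label{br}

\subsection{Best Response Function}
Put $A=2+x+y$ and
\begin{gather*}
C=A^2-x^2=(2+y)(2+2x+y),\qquad D=A^2-y^2=(2+x)(2+x+2y),\\
N=A^2-(x-y)^2=4(1+x)(1+y).
\end{gather*}
By \eqref{table}, switching from FS to FDM gains $G$ against FDM and loses $L$ against FS, where
\[
G(x,y)=\ln\frac ND,\qquad L(x,y)=\ln\frac{A^2}{C}>0 .
\]
If the opponent plays FDM with probability $a$, the expected advantage of FDM is $e/\ln4$ bits, where
\begin{equation}\label{e}
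e(x,y,a)=aG-(1-a)L .
\end{equation}
Since $N-D=x(2y-x)$, we have $G>0$ exactly when $x<2y$. In that region $e>0$ is equivalent to $a>\tau(x,y)$, where
\[
\tau=\frac{L}{L+G}.
\]
The following lemma is the main tool for two users.

\begin{lemma}\label{key}
Let $\Lambda(x,y)=-\ln(1-\tau(x,y))$ and
\[
k(y)=\frac{y(2+y)^2}{2(1+y)}=2y+\frac{y^3}{2(1+y)} .
\]
For every $y>0$, the function $x\mapsto\Lambda(x,y)/x$ is continuous and strictly increasing on $(0,2y)$. Its limits at the endpoints are $1/k(y)$ and $\infty$.
\end{lemma}
\noindent\emph{Proof:} See Appendix \ref{pkey}.

In particular, for $0<a<1$ the equation $\tau(x,y)=a$ has a unique root $x=\xi(y,a)$. Set $\xi(y,0)=0$ and $\xi(y,1)=2y$. Then $\xi$ is continuous and strictly increasing in $a$, and $e(x,y,a)$ has the sign of $\xi(y,a)-x$.

\begin{definition}
The best response $\check S(a)$ plays FDM if $x<\xi(y,a)$ and FS otherwise. When player $i$ uses it, the probability of FDM is
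\begin{equation}\label{w}
w_i(a)=\E\,F_{U_i}\big(\xi(pV_i,a)/p\big).
\end{equation}
\end{definition}

The function $w_i$ is continuous and nondecreasing on $[0,1]$, with $w_i(0)=0$.

\subsection{Approximations and Bounds}
As $x\to\infty$ with $z=y/x$ fixed, $G$ and $L$ tend to
\[
G_\infty(z)=\ln\frac{4z}{2z+1},\qquad L_\infty(z)=\ln\frac{(z+1)^2}{z(z+2)} .
\]
The first function is strictly increasing and the second strictly decreasing. Hence $L_\infty/(L_\infty+G_\infty)$ decreases from $1$ to $0$ on $[1/2,\infty)$. Its inverse $q(a)$, with $q(0)=\infty$, is the ISR threshold of the approximate best response of \cite{NLM}. We write
\[
\hat w_i(a)=P(Z_i>q(a)).
\]
The next bounds hold without passing to a limit.

\begin{lemma}\label{bounds}
Let $x,y>0$ and $z=y/x$.
\begin{enumerate}
\item If $z>1/2$, then $\tau(x,y)\ge1/(10z^2)$.
\item If $z\ge1$, then $\tau(x,y)\le1/(2z)$.
\item A player who uses $\check S(a)$ when the opponent's FDM probability is $a'$ can gain at most $|a-a'|$ bits by deviating.
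\end{enumerate}
\end{lemma}
\noindent\emph{Proof:} See Appendix \ref{pbounds}.

\section{Exact NE Points of the BIG}\label{ne}

As noted in \cite[Eq.~(10)]{NLM}, finding a NE amounts to solving
\begin{equation}\label{exact}
a_1=w_1(a_2),\qquad a_2=w_2(a_1).
\end{equation}
Let $\Phi=w_1\circ w_2$. The next proposition applies standard reasoning on games with strategic complementarities \cite{Vives,MR}. The comparison with pure FS is \cite[Proposition 3]{NLM}.

\begin{proposition}\label{structure}
The NE points are the profiles $(\check S(a_2),\check S(a_1))$ in which $(a_1,a_2)$ solves \eqref{exact}. A non pure-FS NE exists if and only if $\Phi(a)\ge a$ for some $a\in(0,1]$, and there is then one with $a_1\ge a$. Of two distinct solutions of \eqref{exact}, one is larger in both coordinates, and it gives both players a strictly higher payoff at every observation.
\end{proposition}
\noindent\emph{Proof:} See Appendix \ref{pstructure}.

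\subsection{Non Pure-FS NE Points at a Given Power}
Define, with values in $[0,\infty]$ and the convention $0\cdot\infty=0$,
\begin{equation}\label{kappa}
f_i=\liminf_{u\downarrow0}\frac{F_{U_i}(u)}{u},\qquad
\kappa_i(p)=\frac{f_i}{p}\,\E\,k(pV_i)=f_i\,\E\Big[2V_i+\frac{p^2V_i^3}{2(1+pV_i)}\Big].
\end{equation}
In the usual fading models, $f_i$ is the density of the direct gain at zero. We also use a notion from reliability theory \cite{BP}.

\begin{definition}
A gain $U$ has a \emph{decreasing failure rate average} (DFRA) if $-u^{-1}\ln P(U>u)$ is finite and nonincreasing on $(0,\infty)$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{main}
Let Assumption \ref{cont} hold and let $p>0$ be arbitrary.
\begin{enumerate}
\item The BIG has an exact non pure-FS NE if
\begin{equation}\label{cond}
\kappa_1(p)\,\kappa_2(p)>1 .
\end{equation}
It also has one, whatever the power, if there are $z_1,z_2\ge1$ such that $P(Z_i>z_i)\ge1/(2z_j)$ for $i=1,2$.
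\item Suppose that $U_1$ and $U_2$ are DFRA. Then a non pure-FS NE exists if and only if \eqref{cond} holds. The powers satisfying \eqref{cond} form an interval $(p^*,\infty)$ with $0\le p^*<\infty$.
\item In the DFRA case with $p>p^*$, the non pure-FS NE is unique, and the iterates $\Phi^n(a)$ converge to its coordinate $a_1$ from every $a\in(0,1]$. For $p\le p^*$ they converge to zero.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof:} See Appendix \ref{pmain}.

The condition has a simple meaning. If the opponent plays FDM with a small probability $a$, player $i$ answers with FDM only in deep fades, roughly when $x<a\,k(y)$. This happens with probability about $\kappa_ia$. Thus $\kappa_1\kappa_2$ is the factor by which one round of best responses multiplies a small amount of FDM. For DFRA links, Lemma \ref{key} shows that the factor strictly decreases as that amount grows, provided that it is measured by $-\ln(1-a)$. This gives both necessity and uniqueness.

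The second condition in part 1 involves only the ISR distributions. With $z_1=z_2=1$ it covers the symmetric game of \cite{NLMsym}.

The NE is easy to compute for any fading. Start from $l>0$ with $\Phi(l)\ge l$ and from $r=1$, and bisect while keeping $\Phi(l)\ge l$ and $\Phi(r)\le r$. After $n$ steps, monotonicity gives $0\le\Phi(l)-l\le2^{-n}$. By Lemma \ref{bounds}, the profile $(\check S(w_2(l)),\check S(l))$ is then a $2^{-n}$-NE, and $l$ converges to a positive fixed point of $\Phi$.

\subsection{Existence at High Power}
The $\epsilon$-NE of \cite[Theorem 4]{NLM} is $(\check S(\hat a_2),\check S(\hat a_1))$, where
\begin{equation}\label{limit}
\hat a_1=\hat w_1(\hat a_2),\qquad \hat a_2=\hat w_2(\hat a_1).
\end{equation}
Let $\hat\Phi=\hat w_1\circ\hat w_2$.

\begin{theorem}\label{high}
Let Assumption \ref{cont} hold and let $m_1,m_2>0$.
\begin{enumerate}
\item Suppose that $(\hat a_1,\hat a_2)$ is a nonzero solution of \eqref{limit}, and that $\hat\Phi(a)-a$ takes both signs in every neighborhood of $\hat a_1$. Then for all large $p$ there are exact non pure-FS NE points whose FDM probabilities tend to $(\hat a_1,\hat a_2)$ as $p\to\infty$.
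\item Suppose that $\liminf_{z\to\infty}z^{m_i}P(Z_i>z)>0$ for $i=1,2$, and that $m_1m_2<4$. Then for all large $p$ there is an exact NE whose FDM probabilities exceed a positive constant independent of $p$.
\item Suppose that $P(Z_i>z)\le(4z)^{-m_i}$ for all $z>0$ and $i=1,2$, and that $m_1m_2\ge4$. Then pure FS is the only NE at every power.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof:} See Appendix \ref{phigh}.

The hypothesis of \cite[Theorem 5]{NLM} implies that the density of $Z_i$ exceeds $z^{-5/2}$ for large $z$. Part 2 then applies with $m_1=m_2=3/2$. So wherever that theorem guarantees an $\epsilon$-NE, there is also an exact non pure-FS NE at all large powers.

The profile of \cite{NLM} is in general not itself exact.

\begin{proposition}\label{rate}
Suppose that $V_1$ and $V_2$ have bounded continuous densities on $(0,\infty)$, and that $(\hat a_1,\hat a_2)\in(0,1)^2$ solves \eqref{limit}. Let $\epsilon(p)$ be the least $\epsilon$ for which $(\check S(\hat a_2),\check S(\hat a_1))$ is an $\epsilon$-NE. Then $\epsilon(p)=O(1/p)$. If moreover all four gains have positive densities on $(0,\infty)$ and $(\hat a_1,\hat a_2)\ne(\frac12,\frac12)$, then
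\[
\liminf_{p\to\infty}p\,\epsilon(p)>0 .
\]
\end{proposition}
\noindent\emph{Proof:} See Appendix \ref{prate}.

For Rayleigh fading, the bound printed in \cite[Theorem 4]{NLM} reads $O(p^{-2+2\nu})$ for every $0<\nu<1$. Proposition \ref{rate} shows that this fails in general for $\nu<1/2$. The correct order is that of the $1/p$ term that appears in the appendix of \cite{NLM}.

\subsection{More Than Two Users}\label{Kusers}
Now let $K\ge2$ users share $K$ equal subbands, one assigned to each. FDM puts all the power on the user's own subband, and FS puts a fraction $1/K$ on each subband. The payoff is the average of $\log_2(1+\mathrm{SINR})$ over the subbands, with interference treated as noise. Player $i$ observes $X_i=pU_i$ and the vector $\mathbf Y_i=(pV_{ij})_{j\ne i}$, where $V_{ij}=|H_{ij}|^2$. All $K^2$ gains satisfy Assumption \ref{cont}. For $K=2$ this is the BIG.

For an observation $\mathbf y=(y_j)_{j\ne i}$, put
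\[
b=1+\frac1K\sum_{j\ne i}y_j,\qquad b_j=b-\frac{y_j}K,\qquad
k_j(\mathbf y)=\frac{2b^2y_j}{(K-1)\,b_j(b_j+y_j)} .
\]
Let $M(p)$ be the matrix with zero diagonal and $M_{ij}=f_i\,\E\,k_j(\mathbf Y_i)/p$ for $j\ne i$. Let $\rho(M)$ be its spectral radius, taken to be $\infty$ if some entry is infinite. For $K=2$ and $f_1,f_2>0$, it equals $\sqrt{\kappa_1\kappa_2}$.

\begin{theorem}\label{many}
Consider the $K$-user game.
\begin{enumerate}
\item If all $f_i>0$ and $\rho(M(p))>1$, there is an exact non pure-FS NE at power $p$. It gives every player a strictly higher payoff than pure FS at every observation.
\item If all links are Rayleigh and $K\in\{2,3\}$, then for any mean gains there is such a NE for all large $p$.
\item If all links are Rayleigh and $K\ge4$, then for any mean gains there is an $\eta_0>0$ with the following property. When all cross gains are multiplied by $\eta\in(0,\eta_0)$, pure FS is the only NE at every power.
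\end{enumerate}
\end{theorem}
\noindent\emph{Proof:} See Appendix \ref{pmany}.

The change at $K=4$ has the following explanation. When one opponent switches to FDM, $K-2$ interferers remain on player $i$'s subband. At high power, the incentive to reciprocate is governed by the mean inverse of their total gain. This mean is infinite for one Rayleigh interferer and finite for two or more.

\section{The BIG in Common Channel Models}\label{examples}
We return to two users. Let $\overline{SNR}_i=\E X_i$, $\overline{INR}_i=\E Y_i$ and $\overline{ISR}_i=\overline{INR}_i/\overline{SNR}_i$.

\subsection{Rayleigh Channel}
Exponential gains are DFRA, with $f_i=1/\E U_i$. Write $I_i=\overline{INR}_i$ and $E_1(t)=\int_t^\infty u^{-1}\exp(-u)\,du$. Since $2k(y)=y^2+3y+1-1/(1+y)$,
\begin{equation}\label{ray}
\kappa_i=\frac{2I_i^2+3I_i+1-I_i^{-1}\exp(1/I_i)E_1(1/I_i)}{2\,\overline{SNR}_i}.
\end{equation}
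Counting pure FS, the game has exactly two NE points if $\kappa_1\kappa_2>1$ and exactly one otherwise.

As $p\downarrow0$, $\kappa_i$ decreases strictly to $2\,\overline{ISR}_i$. Hence a non pure-FS NE exists at every power if and only if $\overline{ISR}_1\,\overline{ISR}_2\ge1/4$. For weaker interference the critical power is positive, which the power-independent equations \eqref{limit} cannot show. For two identical users with $\overline{ISR}=-10$ dB, \eqref{ray} gives a critical $\overline{SNR}$ of about $19.3$ dB.

\subsection{Shadowed Rayleigh and Rician Channels}
An exponential gain multiplied by an independent positive shadowing factor has a log-convex survival function, and is therefore DFRA. All of Theorem \ref{main} applies to such direct links. A Rician direct link with Rice factor $R_i$ has $f_i=(1+R_i)\exp(-R_i)/\E U_i>0$. For such links, \eqref{cond} gives an explicit power above which an exact non pure-FS NE exists.

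\subsection{Nakagami Channel}
Let the direct link of user $i$ be Nakagami with parameter $m_i$, and let the cross gains have finite moments of all orders. Then
\begin{equation}\label{naka}
F_{U_i}(u)\le\frac{(m_iu/\E U_i)^{m_i}}{\Gamma(m_i+1)},
\end{equation}
and the ratio of the two sides tends to one as $u\downarrow0$.

Since $P(Z_i>z)=\E F_{U_i}(V_i/z)$, the function $z^{m_i}P(Z_i>z)$ is bounded and has a positive limit. If $m_1m_2<4$, part 2 of Theorem \ref{high} applies. If $m_1m_2\ge4$, part 3 applies once the cross gains are scaled down enough. Thus a non pure-FS NE exists at high power for every scaling of the cross gains if and only if
\[
m_1m_2<4 .
\]
The sufficient condition in \cite{NLM} requires both direct-link parameters to be at most one.

If $m_i<1$, then $U_i$ is distributed as an exponential variable times an independent beta variable. It is therefore DFRA, and $f_i=\infty$. So if $m_1,m_2\le1$ and one of them is below one, there is exactly one non pure-FS NE at every power.

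If $1<m_1m_2<4$, there are at least two at all large powers. Indeed, Lemma \ref{key} gives $\xi(y,a)\le-k(y)\ln(1-a)$. By \eqref{naka}, $w_i(a)=O(a^{m_i})$ at fixed $p$, so $\Phi(a)<a$ for small $a>0$. On the other hand, Appendix \ref{phigh} gives an $a_0$ with $\Phi(a_0)>a_0$ for all large $p$. There is then a positive fixed point on each side of $a_0$. Taking $m_1=m_2=3/2$, for which $\kappa_1=\kappa_2=0$, shows that necessity and uniqueness in Theorem \ref{main} can both fail without the DFRA hypothesis.

\section{Conclusions}
FDM can be sustained exactly at finite power in the BIG. For two users with DFRA direct links, the single inequality $\kappa_1\kappa_2>1$ determines the number of equilibria. For other fading laws it remains sufficient, and we have not determined the exact number of equilibria. For Nakagami direct links, high power sustains FDM under arbitrarily weak interference precisely when $m_1m_2<4$. For $K$ Rayleigh users, it does so precisely when $K\le3$.

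\appendix

\subsection{Proof of Lemma \ref{key}}\label{pkey}
Fix $y$ and $0<x<2y$. A subscript $x$ denotes a partial derivative. Put
\[
t=\frac xy,\qquad \gamma=\frac{x(2y-x)}{N},\qquad g=\frac{x(2y-x)}{D}.
\]
Then $G=-\ln(1-\gamma)=\ln(1+g)$, $L=\ln(1+x^2/C)$ and $N>4xy$. Therefore
\begin{equation}\label{elem}
0\le G-\gamma\le g-\gamma=g\gamma,\qquad \gamma<\frac{2-t}4,\qquad L\le\frac{x^2}{C}.
\end{equation}
Differentiation gives
\[
xL_x=\frac{2x^2}{A(A+x)},\qquad
xG_x=\frac{x(2y-2x-x^2)}{(1+x)D}=\frac{4(1+y)\gamma-x^2}{D}.
\]
Since $C=(A-x)(A+x)$, \eqref{elem} yields
\begin{equation}\label{EL}
xL_x/L\ge2-2x/A .
\end{equation}

We claim that
\begin{equation}\label{Q}
Q:=(1-2x/A)G-xG_x-L/2>0 .
\end{equation}
From $D-4(1+y)=x(2A-x)$ and $D=A^2-y^2$ we get
\[
1-\frac{2x}A-\frac{4(1+y)}D=\frac{x(2y^2-xA)}{AD}>-\frac{x^2}D .
\]
Writing $G=\gamma+(G-\gamma)$ in \eqref{Q} now gives
\[
\frac{DQ}{x^2}\ge1-\frac D{2C}-\gamma+\frac D{x^2}\Big(1-\frac{2x}A\Big)(G-\gamma).
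\]
If $t\le1$, then $D\le C$, $\gamma<1/2$, and the last term is nonnegative. Hence $Q>0$.

If $1<t<2$, then $1-2x/A>-1/3$ and $g\le x^2/D$. By \eqref{elem}, the last term is at least $-\gamma/3$. Also $C\ge y(y+2x)$, so
\[
\frac DC-1=\frac{x^2-y^2}C\le\frac{t^2-1}{1+2t}\le\frac23(t-1).
\]
It follows that
\[
\frac{DQ}{x^2}\ge\frac12-\frac{t-1}3-\frac43\cdot\frac{2-t}4=\frac16 .
\]
This proves \eqref{Q}.

Let $R=L/G$, so that $\Lambda=\ln(1+R)$. By \eqref{EL} and \eqref{Q},
\[
\frac{xR_x}R\ge1+\frac{(1-2x/A)G-xG_x}{G}>1+\frac R2 .
\]
Consequently
\[
x\Lambda_x>\frac{R(1+R/2)}{1+R}\ge\ln(1+R)=\Lambda ,
\]
where we used $\ln u\le(u-1/u)/2$ for $u\ge1$. Thus $\Lambda/x$ is strictly increasing.

As $x\downarrow0$, we have $L\sim x^2/(2+y)^2$ and $G\sim xy/(2(1+y))$, so $\Lambda/x\to1/k(y)$. As $x\uparrow2y$, $G\to0$ while $L$ has a positive limit, so $\Lambda\to\infty$. \hfill$\Box$

\subsection{Proof of Lemma \ref{bounds}}\label{pbounds}
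\emph{Part 1.} For $x<2y$ we have $xA=x(2+x)+xy\le3y(2+x)$. Hence $D\ge(2+x)A\ge xA^2/(3y)$, and $G\le2xy/D\le6y^2/A^2$. Also $L=-\ln(1-x^2/A^2)\ge x^2/A^2$. Therefore $1/\tau=1+G/L\le1+6z^2\le10z^2$.

\emph{Part 2.} Since $N\le A^2$, we have $\gamma\ge(2z-1)x^2/A^2$. For $2z-1\ge1$, Bernoulli's inequality gives $1-\gamma\le(1-x^2/A^2)^{2z-1}$. Thus $G\ge(2z-1)L$, which is the assertion.

\emph{Part 3.} If $x\ge2y$, the player uses FS, which is optimal against every opponent. Suppose that $x<2y$ and that the prescribed action is not optimal. Then $e(x,y,a)\,e(x,y,a')\le0$, so
\[
|e(x,y,a')|\le|e(x,y,a')-e(x,y,a)|=|a-a'|(G+L).
\]
Here $\gamma<1/2$ and $x/A<2/3$, so $G+L<\ln2+\ln(9/5)<\ln4$. \hfill$\Box$

\subsection{Proof of Proposition \ref{structure}}\label{pstructure}
By independence, player $i$'s conditional payoffs depend on the opponent's strategy only through its FDM probability $a_j$. The strategy $\check S(a_j)$ is optimal at every observation. It is the only optimal choice outside the null event $X_i=\xi(Y_i,a_j)$. This proves the first assertion.

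Solutions of \eqref{exact} correspond to fixed points $a_1$ of $\Phi$. Since $w_i(0)=0$, their two coordinates are both zero or both positive. The second assertion follows from $\Phi(1)\le1$ and the intermediate value theorem.

Let $(a_1,a_2)$ and $(a_1',a_2')$ be solutions with $a_1<a_1'$. Then $a_2\le a_2'$, and equality would force $a_1=a_1'$. In each row of \eqref{table} the first entry exceeds the second. For FS this follows from the strict convexity of $v\mapsto\ln(1+x/(2+2v))$, applied at $v=0$, $y/2$ and $y$. So the expected payoff of each action is strictly increasing in $a_j$, and so is their maximum. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}\label{pmain}
For $\lambda>0$ put $\zeta(y,\lambda)=\xi(y,1-\exp(-\lambda))$. This is the inverse of $\Lambda(\cdot,y)$. By Lemma \ref{key}, $\zeta$ is strictly increasing in $\lambda$, and
\begin{equation}\label{zeta}
\zeta(y,\lambda)/\lambda\ \text{ is strictly decreasing in }\lambda,\qquad
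\lim_{\lambda\downarrow0}\zeta(y,\lambda)/\lambda=k(y).
\end{equation}

\emph{Part 1.} By \eqref{w}, \eqref{zeta} and Fatou's lemma,
\begin{equation}\label{fatou}
\liminf_{a\downarrow0}w_i(a)/a\ge\kappa_i .
\end{equation}
Under \eqref{cond}, choose finite positive $\kappa_i'<\kappa_i$ with $\kappa_1'\kappa_2'>1$. Then $\Phi(a)\ge\kappa_1'\kappa_2'a>a$ for small $a>0$, and Proposition \ref{structure} applies.

Under the second condition, part 2 of Lemma \ref{bounds} gives $w_i(1/(2z_i))\ge P(Z_i>z_i)\ge1/(2z_j)$. Hence $\Phi(1/(2z_2))\ge1/(2z_2)$, and Proposition \ref{structure} applies again.

\emph{Parts 2 and 3.} We verify a strict scalability property. Its use to prove uniqueness and convergence is classical \cite{Kras,Yates}.

Let $h_i(u)=-\ln P(U_i>u)$. This function tends to infinity and $h_i(u)/u$ is nonincreasing. So $h_i>0$ on $(0,\infty)$, and $h_i(u)/u$ increases to $f_i>0$ as $u\downarrow0$. Define
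\[
W_i(\lambda)=-\ln\big[1-w_i(1-\exp(-\lambda))\big]
=-\ln\E\exp\big[-h_i(\zeta(Y_i,\lambda)/p)\big].
\]
This function is positive, continuous and nondecreasing, and it tends to zero as $\lambda\downarrow0$. It is bounded, because $1-w_i(1)=\E\exp[-h_i(2V_i)]>0$. In particular, $1$ is not a fixed point of $\Phi$.

Let $s>1$. By \eqref{zeta}, $\zeta(y,s\lambda)=s'\zeta(y,\lambda)$ for some $s'\in(1,s)$. The DFRA property gives
\[
h_i(\zeta(y,s\lambda)/p)\le s'h_i(\zeta(y,\lambda)/p)<s\,h_i(\zeta(y,\lambda)/p).
\]
By Jensen's inequality for the power $s$,
\[
W_i(s\lambda)<-\ln\E\exp\big[-s\,h_i(\zeta(Y_i,\lambda)/p)\big]\le sW_i(\lambda).
\]
Thus $W_i(\lambda)/\lambda$ is strictly decreasing. Jensen's inequality for the exponential also gives
\[
W_i(\lambda)\le\E\,h_i(\zeta(Y_i,\lambda)/p)\le\frac{f_i}p\,\E\,\zeta(Y_i,\lambda)\le\kappa_i\lambda .
\]
Together with \eqref{fatou}, this shows that $W_i(\lambda)/\lambda\to\kappa_i\in(0,\infty]$ as $\lambda\downarrow0$.

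In the coordinate $\lambda=-\ln(1-a)$, the map $\Phi$ becomes $\Psi=W_1\circ W_2$. The ratio
\[
\frac{\Psi(\lambda)}\lambda=\frac{W_1(W_2(\lambda))}{W_2(\lambda)}\cdot\frac{W_2(\lambda)}\lambda
\]
is continuous and decreases strictly from $\kappa_1\kappa_2$ to $0$. So $\Psi$ has exactly one positive fixed point $\lambda^*$ if $\kappa_1\kappa_2>1$, and none otherwise.

In the first case, monotonicity gives $\lambda<\Psi(\lambda)\le\lambda^*$ for $0<\lambda<\lambda^*$, and $\lambda^*\le\Psi(\lambda)<\lambda$ for $\lambda>\lambda^*$. The iterates therefore converge to $\lambda^*$. In the second case $\Psi(\lambda)<\lambda$ for all $\lambda>0$, and they converge to zero. The starting point $a=1$ is covered because $0<\Phi(1)<1$.

Finally, consider \eqref{kappa}. If $f_i=\infty$ or $\E V_i^2=\infty$ for some $i$, then $\kappa_1\kappa_2=\infty$ for all $p$, and $p^*=0$. Otherwise $\kappa_1\kappa_2$ is finite, continuous, strictly increasing and unbounded in $p$. In both cases \eqref{cond} holds exactly on an interval $(p^*,\infty)$. \hfill$\Box$

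\subsection{Proof of Theorem \ref{high}}\label{phigh}
Fix $a\in(0,1]$. As $p\to\infty$, $e(pU_i,pV_i,a)$ tends to $aG_\infty(Z_i)-(1-a)L_\infty(Z_i)$. This limit has the sign of $Z_i-q(a)$, which is almost surely nonzero. Hence $w_i(a)\to\hat w_i(a)$, and this is trivial for $a=0$. The functions are monotone and the limit is continuous on $[0,1]$, so the convergence is uniform. Thus $\Phi\to\hat\Phi$ uniformly.

\emph{Part 1.} In any interval around $\hat a_1$, the function $\Phi(a)-a$ takes both signs for all large $p$, and so has a zero. A fixed point $a_1(p)$ nearest to $\hat a_1$ therefore tends to $\hat a_1>0$. By uniform convergence, $w_2(a_1(p))\to\hat a_2$.

\emph{Part 2.} As $z\to\infty$, $L_\infty(z)\sim z^{-2}$ and $G_\infty(z)\to\ln2$. Hence $q(a)\sim(a\ln2)^{-1/2}$ as $a\downarrow0$. For small $a$ and some $c,c'>0$, we obtain $\hat w_i(a)\ge ca^{m_i/2}$ and $\hat\Phi(a)\ge c'a^{m_1m_2/4}$. Since $m_1m_2<4$, there is an $a_0>0$ with $\hat\Phi(a_0)>a_0$. Then $\Phi(a_0)>a_0$ for all large $p$. Proposition \ref{structure} gives a NE with $a_1\ge a_0$ and $a_2\ge w_2(a_0)$, and $w_2(a_0)\to\hat w_2(a_0)>0$.

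\emph{Part 3.} By part 1 of Lemma \ref{bounds}, for every $p$ and every $a\in(0,1]$,
\[
w_i(a)\le P\big(Z_i>(10a)^{-1/2}\big)\le(10a/16)^{m_i/2}<a^{m_i/2}.
\]
A positive solution of \eqref{exact} would satisfy $a_1<a_2^{m_1/2}<a_1^{m_1m_2/4}\le a_1$, which is impossible. \hfill$\Box$

\subsection{Proof of Proposition \ref{rate}}\label{prate}
Fix $a\in(0,1)$ and write $q=q(a)$. We have the identity
\begin{equation}\label{shift}
e(x,y,a)=aG_\infty\Big(\frac{1+y}x\Big)-(1-a)L_\infty\Big(\frac{2+y}x\Big)-a\ln\frac{2+x}{1+x}.
\end{equation}
So $e$ is strictly increasing in $y$. It is negative at $y=x/2$. By Lemma \ref{bounds}, it is positive for $y>x\max\{1,1/(2a)\}$. Write its unique zero as $y=qx+d(x)$. The function $d$ is then bounded on bounded sets.

Put
\[
\alpha=aG_\infty'(q)=\frac a{q(2q+1)},\qquad
\beta=-(1-a)L_\infty'(q)=\frac{2(1-a)}{q(q+1)(q+2)} .
\]
For fixed real $c$, \eqref{shift} gives $x\,e(x,qx+c,a)\to\alpha(c+1)+\beta(c+2)-a$ as $x\to\infty$. By monotonicity in $y$,
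\[
d(x)\to d_\infty(a):=\frac{a-\alpha-2\beta}{\alpha+\beta}.
\]
In particular, $d$ is bounded. If $\varphi_i$ is the density of $V_i$, dominated convergence gives
\begin{equation}\label{first}
p\,[w_i(a)-\hat w_i(a)]
=p\,\E\Big[F_{V_i}(qU_i)-F_{V_i}\Big(qU_i+\frac{d(pU_i)}p\Big)\Big]
\longrightarrow-d_\infty(a)\,\E\,\varphi_i(qU_i).
\end{equation}

We next show that $d_\infty(a)\ne0$ for $a\ne1/2$, that is, for $q\ne1$. Put $g=(2q-1)/(2q+1)$ and $s=1/(q(q+2))$. Then $G_\infty(q)=\ln(1+g)$, $L_\infty(q)=\ln(1+s)$, and their ratio is $(1-a)/a$. Substitution shows that $d_\infty(a)$ has the sign of
\begin{equation}\label{sign}
\frac gs\cdot\frac{(q+1)^2}{4q}-\frac{\ln(1+g)}{\ln(1+s)} .
\end{equation}
The function $\sqrt{1+u}\,\ln(1+u)/u$ equals $v/\sinh v$ with $v=\frac12\ln(1+u)$, so it is strictly decreasing for $u>0$. If $q>1$, then $g>1/3>s$, and
\[
\frac sg\cdot\frac{\ln(1+g)}{\ln(1+s)}<\sqrt{\frac{1+s}{1+g}}
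=\frac{q+1}{2q}\sqrt{\frac{2q+1}{q+2}}<\frac{(q+1)^2}{4q}.
\]
The last step uses $(q+1)^2(q+2)-4(2q+1)=(q-1)(q^2+5q+2)$. If $1/2<q<1$, both inequalities are reversed. In either case \eqref{sign} is nonzero.

In the given profile, player $i$ responds to $\hat a_j=\hat w_j(\hat a_i)$, while the opponent's true FDM probability is $w_j(\hat a_i)$. Let $\delta_j=w_j(\hat a_i)-\hat w_j(\hat a_i)$. By \eqref{first} and Lemma \ref{bounds}, $\epsilon(p)\le\max_j|\delta_j|=O(1/p)$.

For the lower bound, choose $i$ with $\hat a_i\ne1/2$. By \eqref{first}, $p|\delta_j|$ has a positive limit. Fix a point $(x_0,y_0)$, independent of $p$, with $\tau(x_0,y_0)=\hat a_j$. The true advantage of FDM there is $\delta_j(G+L)(x_0,y_0)/\ln4$. Player $i$ uses each of its two actions at observations arbitrarily close to this point, and these observations lie in the support. By continuity, $\epsilon(p)\ge|\delta_j|(G+L)(x_0,y_0)/\ln4$. \hfill$\Box$

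\subsection{Proof of Theorem \ref{many}}\label{pmany}
Fix player $i$. Suppose that $J$ is the set of its opponents who play FDM, and put $b_J=b-\frac1K\sum_{j\in J}y_j\ge1$. The noise plus interference is $b_J+y_j$ on subband $j\in J$, and $b_J$ on each of the other $K-|J|$ subbands. The advantage of FDM, multiplied by $K\ln2$, is
\[
\Delta_J=\ln\Big(1+\frac x{b_J}\Big)-(K-|J|)\ln\Big(1+\frac x{Kb_J}\Big)-\sum_{j\in J}\ln\Big(1+\frac x{K(b_J+y_j)}\Big).
\]
For $\mathbf a\in[0,1]^K$, let $P_{\mathbf a}$ be the law of $J$ when each $j\ne i$ belongs to it independently with probability $a_j$. Define
\[
e_i=\sum_JP_{\mathbf a}(J)\Delta_J,\qquad w_i(\mathbf a)=P(e_i>0),\qquad s=\max_{j\ne i}a_j .
\]

For fixed $\mathbf y$ and $\mathbf a$, the function $e_i$ is real analytic in $x\ge0$. It is not identically zero. Indeed, if $s=0$ it is negative for $x>0$. If $s>0$, its derivative at $x=0$ is
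\[
\sum_JP_{\mathbf a}(J)\sum_{j\in J}\frac{y_j}{Kb_J(b_J+y_j)}>0 .
\]
Its zeros are therefore countable, and $P(e_i=0)=0$ by Assumption \ref{cont}. It follows that $\mathbf w=(w_1,\dots,w_K)$ is continuous, and that NE points correspond to its fixed points.

\emph{Part 1.} Uniformly for $\mathbf y$ in a compact set $\mathcal C\subset(0,\infty)^{K-1}$, as $x\downarrow0$,
\[
\Delta_\emptyset=-\frac{(K-1)x^2}{2Kb^2}+O(x^3),\qquad
\Delta_{\{j\}}=\frac{xy_j}{Kb_j(b_j+y_j)}+O(x^2),\qquad \Delta_J=O(x).
\]
Also $P_{\mathbf a}(\emptyset)=1+O(s)$, $P_{\mathbf a}(\{j\})=a_j+O(s^2)$ and $P_{\mathbf a}(|J|\ge2)=O(s^2)$. Hence
\begin{equation}\label{lin}
\frac{2Kb^2}{(K-1)x}\,e_i=-x+\sum_{j\ne i}a_jk_j(\mathbf y)+O(x^2+s^2).
\end{equation}

Choose $\mathcal C$, $\delta\in(0,1)$ and finite $f_i'\in(0,f_i)$ so that the matrix with zero diagonal and entries
\[
M'_{ij}=(1-\delta)\frac{f_i'}p\,\E\big[k_j(\mathbf Y_i)\mathbf 1_{\{\mathbf Y_i\in\mathcal C\}}\big]
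\]
is positive off the diagonal and has $\rho(M')>1$. If $M$ is finite, this is possible by monotone convergence and continuity of $\rho$. If $M_{ij}=\infty$, use $\rho(M')\ge(M'_{ij}M'_{ji})^{1/2}$.

On $\mathcal C$, the sum in \eqref{lin} lies between two positive multiples of $s$. So for small $s>0$, we have $e_i>0$ whenever $\mathbf y\in\mathcal C$ and $0<x\le(1-\delta)\sum_ja_jk_j(\mathbf y)$. By independence and the definition of $f_i$, it follows that $\mathbf w(\mathbf a)\ge M'\mathbf a$ coordinatewise for all $\mathbf a$ near zero.

Let $\mathbf v>0$ be the left Perron eigenvector of $M'$, with entries summing to one. Choose $\mu>0$ so small that $\mu+\mu/\min_iv_i\le1$ and
\begin{equation}\label{repel}
\mathbf v\cdot\mathbf a=\mu\quad\Longrightarrow\quad\mathbf v\cdot\mathbf w(\mathbf a)\ge\mu .
\end{equation}
The continuous map
\[
\mathbf a\mapsto\mathbf w(\mathbf a)+\max\{0,\ \mu-\mathbf v\cdot\mathbf w(\mathbf a)\}\,(1,\dots,1)
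\]
sends the compact convex set $\{\mathbf a\in[0,1]^K:\mathbf v\cdot\mathbf a\ge\mu\}$ into itself. By Brouwer's theorem it has a fixed point $\mathbf a$. If $\mathbf v\cdot\mathbf w(\mathbf a)<\mu$, then $\mathbf v\cdot\mathbf a=\mu$, contrary to \eqref{repel}. Hence $\mathbf w(\mathbf a)=\mathbf a\ne0$.

At least two coordinates of $\mathbf a$ are positive, since FS is the only best response to pure FS. So every player faces $J\ne\emptyset$ with positive probability. For every $J$, the noise plus interference averages to $b$ over the subbands, and it is nonconstant if $J\ne\emptyset$. By strict convexity, playing FS already earns more than the pure-FS payoff. The best response earns at least as much as FS.

\emph{Part 2.} For $K=2$, \eqref{kappa} gives $\kappa_i\to\infty$. For $K=3$, let $\{i,j,l\}=\{1,2,3\}$. Since $b_j+y_j\le3b$ and $b\ge y_j/3$, we have $k_j\ge y_j^2/(9b_j)$, where $b_j=1+y_l/3$. Therefore
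\[
M_{ij}\ge\frac{f_i}9\,\E[V_{ij}^2]\ \E\Big[\frac1{1/p+V_{il}/3}\Big].
\]
An exponential variable has infinite mean inverse, so the right side tends to infinity by monotone convergence. Thus $\rho(M(p))\to\infty$, and part 1 applies.

\emph{Part 3.} Put $r=\sum_{j\ne i}y_j$ and
\[
T(\mathbf y)=r^2\sum_{j\ne i}\frac1{r-y_j}\ \ge\ r .
\]
We show that there is a constant $c_K$, depending only on $K$, such that
\begin{equation}\label{claim}
e_i>0\quad\Longrightarrow\quad x\le c_K\,s\,T(\mathbf y).
\end{equation}

We use four bounds:
\begin{equation}\label{four}
\Delta_J\le\frac x{b_J},\qquad \Delta_J\le\ln K,\qquad \Delta_J\le\frac{xr}K,\qquad \Delta_J\le0\ \text{ if }x\ge Kr .
\end{equation}
For the first, drop all the subtracted terms in $\Delta_J$. For the second, keep only one copy of $\ln(1+x/(Kb_J))$. For the third, Bernoulli's inequality gives $\ln(1+x/b_J)\le K\ln(1+x/(Kb_J))$. Since $\ln(1+u)$ is $1$-Lipschitz on $u\ge0$,
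\[
\Delta_J\le\frac xK\sum_{j\in J}\Big(\frac1{b_J}-\frac1{b_J+y_j}\Big)\le\frac{xr}K .
\]
The fourth follows from Bernoulli's inequality and
\[
\Delta_J\le\ln\Big(1+\frac{(K-1)x}{Kb_J+x}\Big)-(K-1)\ln\Big(1+\frac x{Kb_J+Kr}\Big).
\]

In addition, $-\Delta_\emptyset=\ell(x/b)$, where $\ell(t)=K\ln(1+t/K)-\ln(1+t)$. The derivative $\ell'(t)=(K-1)t/((K+t)(1+t))$ is positive for $t>0$ and at least $t/4$ for $t\le1$. Thus $\ell(t)\ge\min\{t,1\}^2/8$.

Suppose that $e_i>0$, and let $s_0=1/(16K\ln K)$. If $s\ge s_0$, the last bound in \eqref{four} gives $x<Kr\le(K/s_0)\,s\,T(\mathbf y)$.

Now let $s<s_0$. Then $P_{\mathbf a}(J\ne\emptyset)\le Ks<1/2$, so
\[
\frac{\min\{x/b,1\}^2}{16}<\sum_{J\ne\emptyset}P_{\mathbf a}(J)\Delta_J\le Ks\ln K<\frac1{16}.
\]
Hence $x<b$, and
\begin{equation}\label{quad}
x^2<16b^2\sum_{J\ne\emptyset}P_{\mathbf a}(J)\Delta_J .
\end{equation}
If $r\le1$, then $b\le2$ and the sum in \eqref{quad} is at most $sxr$. This gives $x<64sr$. If $r>1$, then $b\le2r$ and $b_j\ge(r-y_j)/K$. Using $P_{\mathbf a}(\{j\})\le s$ and $P_{\mathbf a}(|J|\ge2)\le K^2s^2$, the sum is at most $sx\sum_j1/b_j+K^2s^2\ln K$. Solving the quadratic inequality gives
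\[
x\le16sb^2\sum_{j\ne i}\frac1{b_j}+4Ksb\sqrt{\ln K}\le\big(64K+8K\sqrt{\ln K}\big)\,s\,T(\mathbf y).
\]
This proves \eqref{claim}.

The function $T$ is homogeneous of degree one, and $F_{U_i}(u)\le f_iu$ for an exponential gain. With $\mathbf V_i=(V_{ij})_{j\ne i}$, we conclude that for every $p$,
\begin{equation}\label{contract}
w_i(\mathbf a)\le c_Kf_i\,\E[T(\mathbf V_i)]\,\max_ja_j .
\end{equation}

It remains to check that this expectation is finite. Let $B_j=\sum_{l\ne i,j}V_{il}$, which is independent of $V_{ij}$. The $j$th term of $T(\mathbf V_i)$ is at most $2V_{ij}^2/B_j+2B_j$. Since $K\ge4$, we have $B_j\ge2\sqrt{V_{il}V_{il'}}$ for two independent exponential gains. An exponential variable has a finite moment of order $-1/2$, so $\E[1/B_j]<\infty$.

Multiplying all cross gains by $\eta$ multiplies the coefficient in \eqref{contract} by $\eta$. For small $\eta$ this coefficient is below one for every $i$, and then $\mathbf a=0$ is the only fixed point of $\mathbf w$ at every power. \hfill$\Box$

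\end{document}
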